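# Optimal linear bounds from one extra sample point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biktairov and Deshmukh showed that a linear upper bound of a function on a bounded convex region has the least discrepancy volume exactly when it meets the function's upper convex hull at the region's center of mass. Their proof rests on the existence of supporting hyperplanes. This note proves the criterion from the definitions, in every dimension and with no continuity assumption. Give each finite sample of points a quadratically penalized score, and choose a sample whose score is almost the largest. One extra point can hardly raise this score, and the inequality expressing that fact is the required linear bound. The proof uses no separation theorem, no compactness and no induction on the dimension.

## 1 Introduction

Many robustness certifiers for neural networks replace each activation function by a pair of linear bounds. A common way to choose such a bound is to minimize the volume between its graph and the graph of the function. In the paper introducing the SOL algorithm, Biktairov and Deshmukh [1, Theorem 1] characterize the minimizers by a condition at a single point, the center of mass of the region. This criterion is the only theorem stated in that paper, and it is the subject of the present note.

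Sufficiency of the condition follows by integration. For necessity, one has to produce a better bound whenever the condition fails. In [1] this is done by passing to the upper convex hull and invoking, without proof, the classical fact that a concave function has a linear upper bound touching it at the center of mass. That fact carries the difficulty of the theorem.

The contributions of this note are the following:

- a direct construction of the better bound, based on expanding $|s+x|^2$;
- a resulting proof of the full criterion that quotes no result of convex analysis and no proposition of [1].

## 2 Related work

There are two standard ways to obtain the bound needed for necessity. The first is separation. One either supports the upper convex hull at an interior point [8, Theorem 23.4], or represents its closure by linear bounds and shows that taking the closure changes nothing in the interior [8, Theorems 12.1 and 7.4]. The latter representation appears in neural network verification in [9, Proposition B.1]. The second way is to gain one dimension at a time, as in the Hahn–Banach theorem. Borwein [3] and Weitzman [10] give elementary arguments of this kind.

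The bounding problem is a case of one-sided $L^1$ approximation, studied for polynomials by Bojanić and DeVore [2]. Grotzinger [4] established existence and a characterization of $L^1$ supports of convex envelopes of lower semicontinuous functions. No novelty is claimed here for the criterion itself.

The ingredients of the proof also have precedents. Taking a sum of sample points as a slope and tracking its squared length comes from Novikoff's analysis of the perceptron [7]; see [6] for its connection with convex hulls. Reading a multiplier off a quadratic penalty is the idea of McShane's proof of the Lagrange multiplier rule [5]. Taking a supremum over finite lists and appending a term occurs in Rockafellar's construction of convex potentials [8, Theorem 24.8]. I am not aware of an earlier proof combining them as in section 4.

## 3 Optimal linear bounding

This section states the problem and records two facts about the center of mass. As in [1], a linear function may have a constant term, and lower bounds are handled by changing signs.

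Let $R\subset\mathbb R^d$ be a bounded convex set of volume $V>0$, and let $f:R\to\mathbb R$ be integrable. Positive volume and integrability are implicit in [1], where they make the center of mass and the objective well defined. The region need not be closed, and $f$ need not be continuous or bounded.

**Definition (Optimal bound).** *A function $g(x)=a^\top x+b$ is a linear upper bound of $f$ if $g(x)\ge f(x)$ for every $x\in R$. It is optimal if it minimizes $Y[g]=\int_R|f-g|\,dx$ among all linear upper bounds.*

The center of mass of $R$ is $x_c=\frac1V\int_R x\,dx$. The upper convex hull of $f$ is the top of the convex hull of its graph:

$$
\operatorname{conv}_R f(x)=\sup\Big\{\sum_i\lambda_i f(x_i)\ :\ x_i\in R,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix_i=x\Big\},
$$

where all sums are finite. From now on the origin is placed at the center of mass, so that $x_c=0$.

The first fact is Proposition 1 of [1], with the same proof.

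**Proposition 1.** *Every linear upper bound satisfies $Y[g]=V g(0)-\int_R f\,dx$.*

*Proof.* The integrand of $Y[g]$ equals $a^\top x+g(0)-f(x)$, and $\int_R x\,dx=0$. $\square$

The second fact is classical, and is used tacitly in [1]. It is obvious for intervals and boxes. For general regions it is often deduced from a separation theorem, so a direct proof is included.

**Proposition 2.** *The center of mass is an interior point of $R$.*

*Proof.* Having positive volume, $R$ lies in no hyperplane and therefore contains a $d$-dimensional simplex. Take an open ball $B\subset R$ with center $z$, radius $\rho$ and volume $\theta V$, where $0<\theta<1$. If $w$ is the center of mass of $R\setminus B$, then $\theta z+(1-\theta)w=0$.

Cut $R\setminus B$ by a grid into finitely many pieces of diameter less than $\theta\rho$, and move the mass of each piece to one of its points. The new center of mass $w'$ lies in $R$ by convexity, and $|w'-w|<\theta\rho$. Thus $R$ contains the open ball $\theta B+(1-\theta)w'$. This ball has radius $\theta\rho$ and center $(1-\theta)(w'-w)$, so it contains $0$. $\square$

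## 4 One extra sample point

By Proposition 1, a bound is optimal exactly when its value at the origin is as small as possible. This section determines how small that value can be.

### 4.1 Constructing the bound

**Proposition 3.** *Suppose $f$ has a linear upper bound. Then the infimum of $g(0)$ over all linear upper bounds $g$ is $\operatorname{conv}_R f(0)$.*

*Proof.* Averaging the inequalities $f(x_i)\le g(x_i)$ gives $\operatorname{conv}_R f(0)\le g(0)$ for every linear upper bound $g$. Also $\operatorname{conv}_R f(0)\ge f(0)$, so this value is finite. After subtracting it from $f$, we may assume that it is zero. Then, for finitely many points $x_i\in R$ and any weights $\lambda_i\ge0$, normalizing the weights shows that

$$
\sum_i\lambda_ix_i=0\quad\Longrightarrow\quad\sum_i\lambda_if(x_i)\le0. \tag{1}
$$

Fix $\varepsilon>0$. A *sample* is a finite list $S=(x_1,\dots,x_n)$ of points of $R$, of any length and with repetitions allowed. Its *score* is

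$$
\Phi(S)=\sum_{i=1}^n f(x_i)-\varepsilon|s|^2,\qquad\text{where } s=\sum_{i=1}^n x_i .
$$

*The scores are bounded above.* By Proposition 2, for some $r>0$ the region contains the $2d$ points $\pm re_j$, where $e_1,\dots,e_d$ is the standard basis. Put $M=\max_{j,\pm}|f(\pm re_j)|/r$. Give each point of $S$ weight $1$, and cancel each coordinate $s_j$ of $s$ by giving one of $\pm re_j$ weight $|s_j|/r$. Then (1) yields $\sum_i f(x_i)\le M\sum_j|s_j|$, so

$$
\Phi(S)\le\sum_{j=1}^d\big(M|s_j|-\varepsilon s_j^2\big)\le\frac{dM^2}{4\varepsilon}.
$$

*A nearly best sample gives the bound.* Choose $S$ with $\Phi(S)\ge\sup\Phi-\varepsilon$. Appending any point $x\in R$ to $S$ raises the score by at most $\varepsilon$, that is,

$$
f(x)-2\varepsilon s^\top x-\varepsilon|x|^2\le\varepsilon .
$$

With $D=\sup_{x\in R}|x|$, it follows that

$$
g_\varepsilon(x)=2\varepsilon s^\top x+\varepsilon(1+D^2)
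$$

is a linear upper bound of $f$. Its value at the origin, $\varepsilon(1+D^2)$, is arbitrarily small. $\square$

**Theorem 1** (Biktairov and Deshmukh). *A linear upper bound $g$ of $f$ is optimal if and only if $g(x_c)=\operatorname{conv}_R f(x_c)$.*

*Proof.* By Proposition 1, $g$ is optimal exactly when $g(x_c)$ equals the infimum of the values of all linear upper bounds at $x_c$. By Proposition 3, this infimum is $\operatorname{conv}_R f(x_c)$. $\square$

### 4.2 On closed hulls and existence

Two complements follow from the construction. Both assume that $f$ has a linear upper bound, and both keep the normalization $\operatorname{conv}_R f(0)=0$.

First, the upper boundary in the definition of [1] could be read as that of the *closed* convex hull of the graph. Theorem 1 holds under this reading too. The closed half-space below each $g_\varepsilon$ contains the closed hull, and $g_\varepsilon(0)\to0$ as $\varepsilon\to0$. Hence the two hulls have the same height over the origin.

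Second, an optimal bound exists. Theorem 1 does not assert this, but the argument of [1] provides it. Evaluating $g_\varepsilon\ge f$ at $\pm re_j$ shows that each coordinate of the slope of $g_\varepsilon$ has absolute value at most $M+g_\varepsilon(0)/r$. The slopes therefore converge along some sequence $\varepsilon\to0$. The limiting function is a linear upper bound vanishing at the origin, so it is optimal. This is the only use of compactness in the note.

## 5 Evaluation

The standard proofs of the criterion also use Propositions 1 and 2, so the comparison concerns what comes after them. Table 1 lists the remaining steps when each argument is written out in full.

*Table 1: Steps used to produce the better bound.*

| Approach | Steps |
|---|---|
| Supporting hyperplane, as invoked in [1] | Pass to the hull; find nearest points in its closure; show that they give separating hyperplanes; approach the top point from outside the closure; extract a limit of the normals; exclude a vertical hyperplane. |
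| Closed convex hull | Find a nearest point in the closed hull; show that it gives a separating hyperplane; turn the hyperplane into an upper bound; prove that closure does not change the height at an interior point. |
| Hahn–Banach extension | Prove that the upper hull is concave; compare slopes on opposite sides of a subspace; extend a bound by one dimension; induct on the dimension. |
| One extra sample point | Bound the score; append a point. |

The last argument works directly with the values of $f$. It never uses concavity of the upper hull, nor the value of that hull anywhere except at $x_c$. No extremum has to be attained. The bound appears as a function of $x$ from the start, so vertical hyperplanes never arise.

A proof that simply quotes the existence of a supporting linear function is shorter on the page. For concave $f$, however, the quoted statement already contains the whole necessity direction of Theorem 1. Here that work is done by the two estimates in Proposition 3.

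## 6 Conclusion

The optimality criterion of Biktairov and Deshmukh follows from two elementary facts about the center of mass and one observation about finite samples. If a sample almost maximizes the penalized score, then the sum of its points, multiplied by $2\varepsilon$, is the slope of an almost optimal bound.

## References

[1] Y. Biktairov and J. Deshmukh. SOL: Sampling-based optimal linear bounding of arbitrary scalar functions. *Advances in Neural Information Processing Systems*, 36, 2023.

[2] R. Bojanić and R. DeVore. On polynomials of best one sided approximation. *L'Enseignement Mathématique*, 12:139–164, 1966.

[3] J. M. Borwein. A note on the existence of subgradients. *Mathematical Programming*, 24:225–228, 1982.

[4] S. J. Grotzinger. Supports and convex envelopes. *Mathematical Programming*, 31, 1985. doi:10.1007/BF02591955.

[5] E. J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80:922–925, 1973.

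[6] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C.-W. Wong. Tight bounds for approximate Carathéodory and beyond. *arXiv preprint arXiv:1512.08602*, 2015.

[7] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume 12, pages 615–622, 1962.

[8] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[9] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *arXiv preprint arXiv:1902.08722*, 2019.

[10] M. L. Weitzman. An 'economics proof' of the supporting hyperplane theorem. *Economics Letters*, 68:1–6, 2000.
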